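# THE COST OF DROPPING AUXILIARY CONSTRAINT EVALUATIONS: FEASIBLE ITERATES FOR OBJECTIVES WITH POWER SINGULARITIES ON THE BOUNDARY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnans, Panier, Tits and Zhou showed that a feasible Sequential Quadratic Programming (SQP) method can stop evaluating the constraints at auxiliary points and still converge two-step superlinearly. A standard reason for wanting feasible iterates is that the objective is undefined outside the feasible set, yet their analysis takes it to be smooth across the boundary. We ask what auxiliary evaluations are worth when it is not. The constraints are $C^3$, the objective is a $C^3$ function of the variables and of powers of the slacks with exponents in $[p,1]$, $p>0$, and the minimizer is nondegenerate.

For deterministic methods using derivatives of order at most three, we prove that R-order two can be guaranteed with $\nu$ auxiliary evaluations per iteration if and only if $3^{\nu+1}p\ge2$. The best order that can be guaranteed with none is exactly $\max_{N\ge1}\min\{4,2p3^N\}^{1/(2N)}$. These orders are attained with strictly feasible points. For a square root singularity on a single active constraint, the local iteration of Bonnans et al. is at best linear unless a certain mixed derivative vanishes. The optimal order without auxiliary points is then $\sqrt3$, and it is attained locally by a feasible iteration that never evaluates the constraint.

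**Key words.** constrained optimization, feasibility, second order correction, non-Lipschitz objective, order of convergence, lower bounds

**AMS(MOS) subject classifications.** 90C30, 65K10, 65Y20

## 1. Introduction

We are concerned with the problem

$$(P)\qquad \min f(x)\quad\text{s.t. } g(x)\le0,$$

where $g:\mathbb R^n\to\mathbb R^m$ is smooth and, for some smooth $F$,

$$f(x)=F\big(x,(-g_1(x))^{p_1},\dots,(-g_m(x))^{p_m}\big),\qquad 0<p_j\le1. \tag{1.1}$$

An ordinary constraint has $p_j=1$. Exponent $1/2$ occurs when a constraint keeps a radicand nonnegative, or when $f$ depends on the solution of a state equation that is lost at a fold. An algorithm can evaluate $f$, at feasible points only, but has no separate access to $F$.

Superlinearly convergent feasible methods [2], [10], [16] usually correct each step by evaluating the constraints at an auxiliary point, following Mayne and Polak [11]. Bonnans, Panier, Tits and Zhou [4] showed that this evaluation can be dropped near a solution. They use a nonmonotone line search and tilt inward the solution $d_k^0$ of

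$$\min_d\ \tfrac12\langle d,H_kd\rangle+\langle\nabla f(x_k),d\rangle\quad\text{s.t. } g_j(x_k)+\langle\nabla g_j(x_k),d\rangle\le0,\ \ j=1,\dots,m. \tag{1.2}$$

Once the tilt outweighs the curvature of the constraints, their full steps satisfy, for some $c_1,c_2>0$,

$$\|x_{k+1}-x_k\|\le c_1\|d_k^0\|,\qquad g_j(x_{k+1})\le-c_2\|d_k^0\|^2. \tag{1.3}$$

The first motivation given in [4] is an objective that does not exist outside the feasible set. The rate, however, is proved for $f\in C^3(\mathbb R^n)$. Can auxiliary evaluations still be dropped at no cost for objectives such as (1.1)?

A rough count suggests not. At slack $s$, the reduced gradient differs from its boundary value by a term of order $s^p$. Under (1.3), a step of length $\delta$ leaves a slack of order at least $\delta^2$, which perturbs the next step by $\delta^{2p}$. The square root is thus the critical case, and Proposition 2.1 confirms that superlinear convergence is lost there.

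Higher derivatives improve the count. The slack can be made of order $\delta^3$, each auxiliary evaluation cubes it, and extrapolation reduces the perturbation to $s^{2p}$. With $N-1$ auxiliary points per iteration, this leads to the first of the two orders

$$\lambda_N(p)=\min\{2,\sqrt{2p3^N}\},\qquad \rho(p)=\max_{N\ge1}\lambda_N(p)^{1/N}. \tag{1.4}$$

The second is what results if every evaluation point is counted as an iterate.

Our main result, Corollary 3.6, concerns $C^3$ data and nondegenerate minimizers. It states that $\rho(p)$ is exactly the best order a deterministic method can guarantee without auxiliary points, however much memory it has. With $\nu$ auxiliary points the best order is $\lambda_{\nu+1}(p)$, provided $3^{\nu+1}p\ge1$. Here $\rho(p)=2$ if and only if $p\ge2/3$, $\rho(p)=\sqrt{6p}$ on $[1/3,2/3]$, and $\rho(p)\to1$ as $p\to0$. For a single square root we also show that the evaluation that can be dropped without loss is the one at the iterate, rather than the auxiliary one.

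The closest work we know on singular objectives [3], [7], [9] gives optimality conditions and, for linear or convex constraints, worst case complexity bounds. It does not address the cost of locating a curved boundary. Limits on the order of iterations for smooth problems go back to [5] and [14, §8.1.1]; see also [1]. We use the resisting oracle technique of that literature. The new point in the lower bound is that locating the boundary and locating the minimizer along it interfere, by an amount that can be computed exactly. The algorithms are built from classical parts: the logarithmic barrier [8], Chebyshev's step and inverse interpolation [17], and extended systems for turning points [13]. The delayed coupling of normal and tangential errors is familiar from projected Hessian methods [6].

The algorithm is stated in §2. Convergence and optimality are established in §3. Section 4 removes the constraint evaluations in the square root case, and §5 contains concluding remarks. Two proofs are deferred to an appendix.

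## 2. The algorithm

Let $X=\{x\mid g(x)\le0\}$ and $I(x)=\{j\mid g_j(x)=0\}$, and call $x$ *strictly feasible* if $g(x)<0$. The hypotheses are as follows.

**A1.** $F:\mathbb R^n\times\mathbb R^m\to\mathbb R$ and $g$ are of class $C^3$.

**A2.** $X$ is compact and contains a strictly feasible point.

**A3.** At each point of $X$, the active constraints have linearly independent gradients.

Assumption A2 serves only for Theorems 3.1 and 3.4 and is not imposed elsewhere.

Following [9], we call $x^*$ *stationary* if it is the limit of strictly feasible points $x_k$ for which there are multipliers $\hat\mu_k\ge0$ with

$$\nabla f(x_k)+\sum_{j=1}^m\hat\mu_{k,j}\nabla g_j(x_k)\to0,\qquad \hat\mu_{k,j}\,g_j(x_k)\to0\quad\forall j. \tag{2.1}$$

For smooth $f$, under A3, this is the Karush-Kuhn-Tucker condition. Order always means R-order [15]: $\{x_k\}$ has *order at least* $\lambda>1$ if, for every $\lambda'\in(1,\lambda)$, we have $\|x_k-x^*\|\le\exp(-(\lambda')^k)$ for all large $k$.

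We use slacks as coordinates. Given an index set $I$ and a matrix $Z$ with orthonormal columns, put

$$(t,s)=\Theta(x)=\big(Z^Tx,\ (-g_j(x))_{j\in I}\big),\qquad J(x)=\Theta'(x),\qquad p=\min_{j\in I}p_j,$$

with $p=1$ if $I$ is empty. Near a strictly feasible point at which $J$ is invertible, let $\phi=f\circ\Theta^{-1}$. Its derivatives at $\Theta(x)$ are obtained from those of $f$ and $g$ at $x$ by the chain rule. With $\partial_j=\partial/\partial s_j$, the reduced gradient $G=\nabla_t\phi$ and the multiplier estimates $\mu_j=\partial_j\phi$ satisfy

$$\nabla f(x)+\sum_{j\in I}\mu_j\nabla g_j(x)=ZG. \tag{2.2}$$

Suppose now that $x^*\in X$, $I=I(x^*)$ and $J(x^*)$ is invertible, and let $t^*=Z^Tx^*$. Then near $x^*$

$$\phi(t,s)=\Phi(t,s,y),\qquad y_j=s_j^{p_j}\quad(j\in I),$$

where $\Phi$, obtained from $F$ by substituting $x=\Theta^{-1}(t,s)$ and the inactive slacks, is $C^3$ near $(t^*,0,0)$. Write $\Gamma=\nabla_t\Phi$ and $\psi(t)=\Phi(t,0,0)$. We call $x^*$ a *regular minimizer* if $\nabla\psi(t^*)=0$, $\nabla^2\psi(t^*)$ is positive definite and, at $(t^*,0,0)$, for each $j\in I$,

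$$\Phi_{y_j}>0\ \text{ if }p_j<1,\qquad \Phi_{s_j}+\Phi_{y_j}>0\ \text{ if }p_j=1.$$

These conditions do not depend on $Z$. When all $p_j=1$ they are second order sufficiency with strict complementarity.

Near a regular minimizer, $\mu_j=\Phi_{s_j}+p_js_j^{p_j-1}\Phi_{y_j}$ is bounded below by a positive constant, and $G\to0$ as $x\to x^*$. Subtracting (2.2) from (2.1) and using A3, we see that any sequence tending to $x^*$ and satisfying (2.1) has

$$\liminf_k\hat\mu_{k,j}>0\qquad\forall j\in I(x^*). \tag{2.3}$$

The next result, proved in the appendix, shows why (1.3) has to be abandoned.

**PROPOSITION 2.1.** *Let $m=1$, $p\le1/2$, $g(x^*)=0$ and $\Gamma_y(t^*,0,0)\ne0$. Let $\{x_k\}$ be strictly feasible, converge to $x^*$ and satisfy (1.3), with $\{H_k\}$ symmetric and bounded. Then $\limsup\|x_k-x^*\|^{1/k}$ is positive. It equals one if $p<1/2$.*

An example, with a regular minimizer at the origin, is $g(t,w)=-w-t^2$, $f(t,w)=t^2/2+(1+t)\sqrt{w+t^2}$.

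The algorithm takes a Newton step in $t$, after extrapolating the reduced gradient to the boundary by

$$\tilde G=\begin{cases}G-\sum_{j\in I}p_j^{-1}s_j\partial_jG,&p\le1/2,\\[2pt] G-\sum_{j\in I}\big(s_j\partial_jG-p_j^{-1}s_j^2\partial_j^2G\big),&p>1/2.\end{cases} \tag{2.4}$$

Only the second case involves third derivatives. The boundary is then approached by $N$ Chebyshev steps, each with an inward margin slightly larger than its error. A barrier phase supplies starting points.

**2.1. Algorithm.**

*Parameter.* An integer $N\ge1$ with $2\cdot3^N\min_jp_j>1$.

*Data.* A strictly feasible point $\bar x_0$.

*Step 0. Initialization.* Set $\ell=1$.

*Step 1. Barrier phase.*

- *i.* From $\bar x_{\ell-1}$, apply the gradient method with Armijo backtracking to $f-2^{-\ell}\sum_j\log(-g_j)$. Reject trial points that are not strictly feasible without evaluating $f$. Stop at a point $\bar x_\ell$ where the gradient has norm at most $2^{-\ell}$.
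- *ii.* Set $I=\{j\mid-g_j(\bar x_\ell)\le2^{-\ell/2}\}$. Let the columns of $Z$ be an orthonormal basis of $\{\nabla g_j(\bar x_\ell),\ j\in I\}^\perp$. Set $x_0=\bar x_\ell$ and $k=0$.

*Step 2. Tests.* Go to Step 4 unless, at $x_k$, $J$ is invertible, $\|J^{-1}\|\le\ell$, and

$$\mu_j\ge0\quad(j\in I),\qquad \|G\|+\sum_{j\in I}(1+\mu_j)s_j\le2^{-k}. \tag{2.5}$$

*Step 3. Computation of a new iterate.*

- *i.* At $x_k$, compute $t^+=t-(\nabla^2_{tt}\phi)^{-1}\tilde G$. Set $z^0=x_k$.
- *ii.* For $i=0,\dots,N-1$, let $\delta_i=\|(t^+,0)-\Theta(z^i)\|$ and $v_i=\delta_i^3|\log\delta_i|$ (zero if $\delta_i=0$). With $\mathbf 1$ the vector of ones, set
$$d=J(z^i)^{-1}\big((t^+,v_i\mathbf 1)-\Theta(z^i)\big),\qquad z^{i+1}=z^i+d-\tfrac12J(z^i)^{-1}\Theta''(z^i)[d,d].$$
- *iii.* If an inverse failed to exist or some $z^i$ is not strictly feasible, go to Step 4. Otherwise set $x_{k+1}=z^N$, increase $k$ by 1 and go to Step 2.

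*Step 4. Restart.* Increase $\ell$ by 1 and go to Step 1. □

Each pass through Steps 2 and 3 evaluates $f$ at one point. It evaluates $g$ there and at the $N-1$ auxiliary points $z^1,\dots,z^{N-1}$.

## 3. Convergence results

### 3.1. Global convergence

By A2 and the continuity of $f$ on $X$, the barrier function has compact level sets consisting of strictly feasible points. Hence Step 1 terminates. The *output sequence* is $\{\bar x_\ell\}$ if there are infinitely many restarts. Otherwise it is the sequence $\{x_k\}$ generated after the last execution of Step 1.

**THEOREM 3.1.** *Under A1–A3, every accumulation point of the output sequence is stationary.*

*Proof.* In the first case (2.1) holds with $\hat\mu_{\ell,j}=2^{-\ell}/(-g_j(\bar x_\ell))$. In the second it follows from (2.2) and (2.5), with multipliers $\mu_j$ for $j\in I$ and zero for $j\notin I$. □

### 3.2. Superlinear convergence

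In the next two propositions $x^*$ is a regular minimizer, $I=I(x^*)$ and $J(x^*)$ is invertible. The proofs use only bounds on derivatives of order at most three and on the inverses of $J$ and $\nabla^2\psi$. Constants and neighborhoods are therefore uniform under small $C^3$ perturbations of $F$ and $g$, and over all $Z$ obeying a common bound on $\|J(x^*)^{-1}\|$.

**PROPOSITION 3.2.** *At strictly feasible points near $x^*$, Step 3 i is well defined and*
$$\|t^+-t^*\|=O(\|t-t^*\|^2+\|s\|^{2p}).$$

*Proof.* Let $\sigma=\|s\|^p$, so that $s_j\le y_j\le\sigma$. Expanding the $C^2$ map $\Gamma$ about $(t,s,y)$ gives

$$\nabla\psi(t)=G-\sum_{j\in I}(s_j\Gamma_{s_j}+y_j\Gamma_{y_j})+O(\sigma^2).$$

By the chain rule,

$$s_j\partial_jG=s_j\Gamma_{s_j}+p_jy_j\Gamma_{y_j},\qquad s_j^2\partial_j^2G=p_j(p_j-1)y_j\Gamma_{y_j}+O(\sigma^2).$$

Hence $\tilde G=\nabla\psi(t)+O(\sigma^2)$ in the second case of (2.4). The same holds in the first case, where $s_j\le\sigma^2$.

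The matrix $H=\nabla_{tt}^2\phi=\nabla^2\psi(t)+O(\sigma)$ has a bounded inverse. Therefore

$$t^+-t^*=H^{-1}\big(H(t-t^*)-\tilde G\big)=O(\|t-t^*\|^2+\sigma\|t-t^*\|+\sigma^2).\qquad□$$

**PROPOSITION 3.3.** *Suppose $\lambda=\lambda_N(p)>1$. From any strictly feasible $x_0$ close enough to $x^*$, repetition of Step 3 is well defined, produces only strictly feasible points, and satisfies (2.5) for all $k$. The iterates converge to $x^*$ with order at least $\lambda$. The sequence of all points, auxiliary ones included, converges with order at least $\lambda^{1/N}$.*

*Proof.* For $x$ near $x^*$ define

$$E(x)=\max\{\|t-t^*\|,\ \|s\|^{2p/\lambda}\}. \tag{3.1}$$

Since $2p\le\lambda$, we have $\|s\|\le E(x)$ and $\|x-x^*\|=O(E(x))$. Write $E=E(x_k)$. As $\lambda\le2$, Proposition 3.2 gives $\|t^+-t^*\|=O(E^\lambda)$, and so $\delta_0=O(E)$.

Fix $\lambda'\in(1,\lambda)$. Because $2p3^N\ge\lambda^2$, there is $\gamma\in(1,3)$ with $2p\gamma^N/\lambda>\lambda'$. In Step 3 *ii* we have $d=O(\delta_i)$, and Taylor's formula yields

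$$\Theta(z^{i+1})=(t^+,v_i\mathbf 1)+O(\delta_i^3).$$

There is no error in the first block, which is linear. If $I$ is nonempty and $z^i$ is strictly feasible, then $\delta_i>0$. For small $\delta_i$ the slacks of index $j\in I$ at $z^{i+1}$ thus lie in $[v_i/2,2v_i]$, and $\delta_{i+1}\le\delta_i^\gamma$.

By induction, all the $z^i$ are within $O(E)$ of $x^*$ and are strictly feasible, and $\|s(x_{k+1})\|\le\delta_0^{\gamma^N}$. Consequently, for small $E$,

$$E(x_{k+1})\le E(x_k)^{\lambda'}.$$

One value of $\lambda'$ gives convergence. The inequality then holds eventually for every $\lambda'<\lambda$, which gives both orders.

Finally, $\mu_j>0$ near $x^*$. The quantity bounded in (2.5) is $O(\|t-t^*\|+\|s\|^p)=O(E(x_k)^{1/2})$. It is therefore at most $2^{-k}$ for all $k$ if $E(x_0)$ is small. □

**THEOREM 3.4.** *Assume A1–A3, and suppose that the output sequence accumulates at a regular minimizer $x^*$. Then there are finitely many restarts, the final set $I$ is $I(x^*)$, and $x_k\to x^*$ with order at least $\lambda_N(p)$.*

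*Proof.* Suppose there are infinitely many restarts, and consider a subsequence $\bar x_\ell\to x^*$. By (2.3), $-g_j(\bar x_\ell)=O(2^{-\ell})$ for $j\in I(x^*)$, so Step 1 eventually selects $I=I(x^*)$. By A3 and the choice of $Z$, $\|J^{-1}\|$ is then bounded near $x^*$, independently of $\ell$. Proposition 3.3 shows that for large $\ell$ in the subsequence no further restart occurs, a contradiction.

For the final $I$, (2.5) gives $I\subset I(x^*)$. The multipliers in the proof of Theorem 3.1 vanish outside $I$, so (2.3) gives the reverse inclusion. The bound in Step 2 makes $J(x^*)$ invertible. Proposition 3.3 now applies from some iterate onward. □

### 3.3. Optimality of the order

A *$\nu$-method* is any deterministic rule that, given a starting point $z_1$, chooses $z_2,z_3,\dots$ from the information received at earlier points. Its iterates are $x_k=z_{1+k(\nu+1)}$, and the other points are auxiliary. It receives the value and the derivatives of order at most three of $g$ at every point, and those of $f$ that exist at every feasible iterate. It knows the exponents and the optimal active set, and it may use infeasible points.

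**THEOREM 3.5.** *Let $0<p\le1$, $n=2$, $m=1$, $p_1=p$ and $x=(t,w)$. For every $\nu$-method and every starting point there are functions $g$ and $F$, arbitrarily close in the uniform $C^3$ norm to $-w$ and $t^2/2+y$, with the following property. Problem (P) has a unique minimizer $x^*$, which is regular, and for some $C$ and all $k$,*

$$\|x_k-x^*\|\ge\exp\big(-C(k+1)\rho^k\big),\qquad \rho=\max\{\sqrt2,\lambda_{\nu+1}(p)\}.$$

*If $\nu=0$, the inequality also holds with $\rho=\rho(p)$.*

The proof is in the appendix.

Say that an order *can be guaranteed* for $(p,\nu)$ if some $\nu$-method achieves it from all strictly feasible points near any regular minimizer whose active exponents are at least $p$. The neighborhood is required to be uniform under small $C^3$ perturbations of $F$ and $g$.

**COROLLARY 3.6.** *Under A1 and A3, the following hold.*

*(i) Order two can be guaranteed if and only if $3^{\nu+1}p\ge2$.*

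*(ii) If $3^{\nu+1}p\ge1$, the largest order that can be guaranteed is $\lambda_{\nu+1}(p)$.*

*(iii) If $\nu=0$, the largest order that can be guaranteed is $\rho(p)$, for every $p\in(0,1]$.*

*These orders are attained by methods that use only strictly feasible points.*

*Proof.* Theorem 3.5 gives the upper bounds, since $\lambda_{\nu+1}(p)\ge\sqrt2$ exactly when $3^{\nu+1}p\ge1$. For attainment, choose $Z$ at the starting point as in Step 1 and apply Proposition 3.3. In (i) and (ii), take $N=\nu+1$. In (iii), take the maximizing $N$ in (1.4) and count every point as an iterate. □

## 4. An extension: square roots without constraint evaluations

Let $x^*$ be a regular minimizer with exactly one active constraint, written $g$, of exponent $1/2$. Split $x=(t,w)$, with $w$ scalar, so that $g_w(x^*)<0$. This requires no knowledge of $g$. Indeed $\mu\to+\infty$ in (2.2) as $x\to x^*$, so the $w$-axis can be taken along $\nabla f(x_0)$.

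The singularity reveals the boundary, because the graph of $f$ is part of a smooth surface that folds there. Near a strictly feasible point close to $x^*$, solve $f(t,w)=h$ for $w=\Omega(t,h)$. The derivatives of $\Omega$ up to order three at $u=(t,f(t,w))$ follow from those of $f$ by implicit differentiation. Put $\Psi=(\Omega_h,\nabla_t\Omega_h)$ and define

$$\begin{aligned}d&=(d_t,d_h)=-\Psi'(u)^{-1}\Psi(u),& v&=(\|d_t\|^3+\|d\|^4)\,\big|\log\|d\|\big|,\\ t^+&=t+d_t,& w^+&=\sum_{i=0}^3\frac1{i!}\Omega^{(i)}(u)[d]^i+v.\end{aligned} \tag{4.1}$$

Mifflin's one-dimensional method [12] also avoids constraint values at feasible points, but relies on them at infeasible ones. Iteration (4.1) uses none.

**THEOREM 4.1.** *Assume A1 and A3, let $x^*$ be as above, and let $x_0$ be strictly feasible and close enough to $x^*$.*

*(i) Iteration (4.1) generates strictly feasible points converging to $x^*$ with order at least $\sqrt3$.*

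*(ii) Suppose that $z=(t^+,w^+)$ is instead used as an auxiliary point, the next iterate being*
$$\big(t^+,\ w^+-g(z)/g_w(z)+|g(z)|^{3/2}\big).$$
*Then all points are strictly feasible and the order is at least two.*

*Proof.* Translate so that $x^*=0$ and $f(x^*)=0$. By the implicit function theorem there are $C^3$ functions $W$ and $Y$, defined on full neighborhoods of the origin and vanishing there, with

$$-g(t,W(t,s))=s,\qquad \Phi\big(t,Y(t,h)^2,Y(t,h)\big)=h,\qquad W_s>0,\quad Y_h>0.$$

At strictly feasible points $Y(t,f(t,w))=\sqrt s$. Thus $\Omega(t,h)=W(t,Y(t,h)^2)$, and this formula extends $\Omega$ to a $C^3$ function near $0$. Moreover $\|u\|$ is comparable to $e=\|t\|+\sqrt s$.

We have $\Omega_h=QY$, where $Q=2W_s(t,Y^2)Y_h$ is $C^2$ and positive. The Hessian of $\Omega_h$ is

$$Y\nabla^2Q+\nabla Q\nabla Y^T+\nabla Y\nabla Q^T+Q\nabla^2Y.$$

The first term is $O(\|u\|)$ and the others are Lipschitz. Hence

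$$\nabla^2\Omega_h(u)=\nabla^2\Omega_h(0)+O(\|u\|). \tag{4.2}$$

Differentiating $Y(t,\psi(t))=0$ gives $\nabla_tY(0)=0$ and $\nabla^2_{tt}Y(0)=-Y_h(0)\nabla^2\psi(0)$. So, at the origin,

$$\Omega_h=0,\qquad\nabla_t\Omega_h=0,\qquad\Omega_{hh}=QY_h>0,\qquad\nabla_{tt}^2\Omega_h=-QY_h\nabla^2\psi.$$

Thus $\Psi(0)=0$, and $\Psi'(0)$ is block triangular and invertible. By (4.2), $\Psi'(u)=\Psi'(0)+O(\|u\|)$. It follows that $u+d=O(e^2)$ and that $\|d\|$ is comparable to $e$. In particular

$$\|t^+\|=O(e^2),\qquad \|d_t\|\le\|t\|+O(e^2).$$

The Taylor sum in (4.1) differs from $\Omega(u+d)$ by $\frac16(\Omega'''(u+\theta d)-\Omega'''(u))[d]^3$ for some $\theta\in[0,1]$. The terms involving only $t$-derivatives are $O(\|d_t\|^3)$. By (4.2), the others are $O(\|d\|^4)$. Therefore $w^+-\Omega(u+d)\in[v/2,2v]$ for small $e$.

The slack at $(t^+,\Omega(u+d))$ is $Y(u+d)^2$, which is nonnegative and $O(e^4)$. Since $g_w<0$, the slack at $(t^+,w^+)$ satisfies

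$$0<s^+=O(v)=O\big((\|t\|^3+s^2)|\log e|\big). \tag{4.3}$$

Let $E=\max\{\|t\|,s^{1/\sqrt3}\}$, as in (3.1), so that $E\le e$. Then $\|t^+\|=O(E^{\sqrt3})$ and $s^+=O(E^3|\log E|)$. Hence $E^+=O(E^{\sqrt3}|\log E|)$, which proves (i).

In (ii) the new slack is $|g_w(z)|\,|g(z)|^{3/2}+O(g(z)^2)$. It is positive, and by (4.3) it is $O((e^3|\log e|)^{3/2})=O(e^4)$. Thus $e^+=O(e^2)$. □

The constants are again uniform under small $C^3$ perturbations, and for $p=1/2$ the problems of Theorem 3.5 belong to the class of this section. The best orders for this class are therefore as follows.

| The constraint is evaluated | Best order |
|---|---|
| nowhere | $\sqrt3$ |
| at the iterates only | $\sqrt3$ |
| at one auxiliary point per iteration only | $2$ |
| at both | $2$ |

## 5. Concluding remarks

For objectives of the form (1.1) with $C^3$ data, auxiliary constraint evaluations can be dropped without lowering the best guaranteed order at regular minimizers exactly when $p\ge2/3$. In general, order two requires $\lceil\log_3(2/p)\rceil-1$ of them per iteration, and that many suffice.

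The results assume exact derivatives and exact arithmetic. We report no numerical experiments and claim no descent property for the local iterations. The lower bound uses the finite smoothness of both $F$ and $g$, and it does not cover analytic data, affine constraints or randomized methods. The exact order for $\nu\ge1$ and $3^{\nu+1}p<1$ is left open, as is the extension of §4 to several active constraints.

## Appendix

**Proof of Proposition 2.1.** The optimality conditions for (1.2), combined with (2.2), give $ZG_k+\alpha_k\nabla g(x_k)=-H_kd_k^0$ for some scalar $\alpha_k$. Since $J^{-1}$ is bounded near $x^*$, $G_k=O(\|d_k^0\|)$. By (1.3), the quantities $G_k$, $t_{k+1}-t_k$ and $s_{k+1}-s_k$ are then all $O(\sqrt{s_{k+1}})$.

Now $G_k=\Gamma(t_k,s_k,y_k)$, and some component of $\Gamma$ has a nonzero $y$-derivative at $(t^*,0,0)$. The mean value theorem for that component gives, for some $c$ and all large $k$,

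$$|y_{k+1}-y_k|\le c(\sqrt{s_{k+1}}+\sqrt{s_{k+2}}).$$

With $\bar y_k=\sup_{l\ge k}y_l$, it follows that $\bar y_k\le\bar y_{k+1}+2c\,\bar y_{k+1}^{1/(2p)}$. Thus $\kappa=\liminf\bar y_{k+1}/\bar y_k$ is positive, and $\kappa=1$ if $p<1/2$. If $\|x_k-x^*\|=O(\theta^k)$ with $0<\theta<1$, then $\bar y_k=O(\theta^{pk})$, which forces $\theta^p\ge\kappa$. □

**Proof of Theorem 3.5.**

*Construction.* Fix $C^\infty$ functions $\beta$ and $\omega$ with compact support in the open unit disc of $\mathbb R^2$, such that $\beta(0)=1$ and $\omega(t,y)=t$ on the disc of radius $1/2$. Let $\epsilon_i=\epsilon9^{-i}$, with $\epsilon>0$ small. Start from $g^{(0)}=-w$, $F^{(0)}(t,y)=t^2/2+y$ and $R_0=1$. Let $t_i^*$ denote the minimizer of $F^{(i)}(\cdot,0)$.

When the method announces $z_i=(t_i,w_i)$, put

$$\delta_i=\min\{1,\ \|z_i-z_l\|\ (l<i)\},$$
$$R_i=\min\{R_{i-1},\ \|(t_l-t_{i-1}^*,y_l)\|\ (l<i,\ z_l\text{ a feasible iterate})\},$$

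where $y_l=(-g^{(l)}(z_l))^p$. Answer according to

$$g^{(i)}=g^{(i-1)}\pm\epsilon_i\delta_i^3\,\beta\Big(\frac{x-z_i}{\delta_i}\Big),\qquad F^{(i)}=F^{(i-1)}\pm\epsilon_iR_i^3\,\omega\Big(\frac{(t-t_{i-1}^*,\,y)}{R_i}\Big),$$

omitting the first perturbation if $\delta_i=0$. The first sign is chosen so that $|g^{(i)}(z_i)|\ge\epsilon_i\delta_i^3$. Thus no $z_i$ lies on the boundary, and all $R_i$ are positive. The second sign is chosen so that the minimizer moves away from $t_i$.

The perturbations have $C^3$ norm $O(\epsilon_i)$, so they sum to $C^3$ limits $g$ and $F$. Each vanishes near the arguments used in earlier answers, so all the answers are correct for the limit problem. For small $\epsilon$ we have, at every stage and in the limit,

$$\|\nabla g\|\le2,\qquad g_w\le-\tfrac12,\qquad F_y\ge\tfrac12,\qquad\tfrac12\le F_{tt}\le2.$$

Hence (P) has a unique minimizer, the boundary point with abscissa $t^*=\lim t_i^*$, and it is regular.

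*Approach to the minimizer.* Stage $i$ changes $F_t(t,0)$ by $\pm\epsilon_iR_i^2$ for $|t-t_{i-1}^*|\le R_i/2$. It therefore moves the minimizer by an amount between $\epsilon_iR_i^2/2$ and $2\epsilon_iR_i^2$. So $|t_i-t_i^*|\ge\epsilon_iR_i^2/2$, while all later moves total at most $\epsilon_iR_i^2/4$. With $\tau_i=|t_i-t^*|$, we obtain

$$\tau_i\ge\epsilon_iR_i^2/4,\qquad |t_i-t_j^*|\ge\tau_i/3\quad(j\ge i). \tag{A.1}$$

*Approach to the boundary.* For any $\zeta$ with $g(\zeta)=0$, let $D_i(\zeta)=\min\{1,\ \|z_l-\zeta\|\ (l\le i)\}$. Then

$$D_i(\zeta)\ge\epsilon_iD_{i-1}(\zeta)^3/16. \tag{A.2}$$

This is clear if $\|z_i-\zeta\|\ge D_{i-1}/2$. Otherwise $\delta_i\ge D_{i-1}/2$, and (A.2) follows from $2\|z_i-\zeta\|\ge|g(z_i)|\ge\epsilon_i\delta_i^3$.

*Logarithmic form.* Let $\zeta_i$ be the boundary point with abscissa $t_i$. Define

$$a_i=-\log\min\{1,\tau_i\},\qquad B_l(\zeta)=-\log D_l(\zeta),\qquad b_i=B_i(\zeta_i),$$
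$$A_i=\max_{l\le i}a_l,\qquad K_i=\max\{2\min(a_l,pb_l)\mid l\le i,\ z_l\text{ an iterate}\},$$

with $A_0=K_0=0$. Since $|g(z_l)|\ge\|z_l-\zeta_l\|/2$, a feasible $z_l$ has $y_l\ge e^{-pb_l}/2$. Together with (A.1), this gives $R_i\ge\frac13e^{-K_{i-1}/2}$.

Fix a horizon $T$ and let $\eta=\log(36/\epsilon_T)$, so that $\eta\ge3$ and $\eta=O(T)$. For $1\le i\le T$, the definitions and (A.1), (A.2) give

$$A_i\le K_{i-1}+\eta,\qquad K_i\le2A_i,\qquad B_i(\zeta)+\eta\le3(B_{i-1}(\zeta)+\eta). \tag{A.3}$$

Also $\|z_l-\zeta_i\|\ge|\tau_l-\tau_i|\ge|e^{-a_l}-e^{-a_i}|$, so that

$$|a_l-a_i|\ge1\ \Longrightarrow\ -\log\|z_l-\zeta_i\|\le\min(a_l,a_i)+1. \tag{A.4}$$

*The bound for general $\nu$.* Write $A^k$ and $K^k$ for the values of $A_i$ and $K_i$ at $i=1+k(\nu+1)\le T$. As $K_i$ changes only at iterates, (A.3) gives $A^0\le\eta$ and $A^{k+1}\le K^k+\eta\le2A^k+\eta$. Thus $A^k=O(\eta2^k)$.

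Let $z_i=x_l$ with $l\ge1$. If $a_i\ge A^{l-1}+1$, then (A.4) gives $B_{i-\nu-1}(\zeta_i)\le A^{l-1}+1$, and (A.3) gives $b_i\le3^{\nu+1}(A^{l-1}+2\eta)$. Otherwise $2a_i\le2(A^{l-1}+1)$. With $\kappa=\max\{2,2p3^{\nu+1}\}$ we conclude that $K^k\le\kappa(A^{k-1}+2\eta)$ for $k\ge1$. Hence

$$A^{k+1}+5\eta\le\kappa(A^{k-1}+5\eta),$$

and $A^k=O(\eta\min\{2,\sqrt\kappa\}^k)$. Take $T=1+k(\nu+1)$. Since $\|x_k-x^*\|\ge\exp(-A^k)$, the first assertion follows.

*The bound for $\nu=0$.* Let $\rho=\rho(p)$, which exceeds one. By (1.4),

$$\min\{4,2p3^N\}\le\rho^{2N}\qquad(N\ge1). \tag{A.5}$$

We cut the first $T$ points into blocks, working backward from $k_0=T$. If $k_r\ge1$, choose $i\le k_r$ with $K_{k_r}=2\min(a_i,pb_i)$, and let $k_{r+1}+1$ be the first index $j$ with $a_j>a_i-1$. Then $k_{r+1}<i\le k_r$. If $k_r=0$, put $k_{r+1}=0$.

Set $\chi_r=1$ if $A_{k_r}>K_{k_{r+1}}+\eta+2$, and $\chi_r=0$ otherwise. The case $\chi_r=1$ signals a point of the block that is much closer to $t^*$ than $z_i$ is. Such a point is of no help in locating $\zeta_i$, and it will be charged to the block that follows in time.

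Fix $r$ with $k_r\ge1$ and the corresponding $i$, and write $k'=k_{r+1}$, $k''=k_{r+2}$. By (A.3), $a_i<a_{k'+1}+1\le K_{k'}+\eta+1$. Hence

$$K_{k_r}\le2(K_{k_{r+1}}+\eta+1), \tag{A.6}$$

an inequality that also holds when $k_r=0$.

Put $U=A_{k'}+\eta+1$. For $l\le k'$ we have $a_l\le a_i-1$, so (A.4) gives $B_{k'}(\zeta_i)+\eta\le U$. By (A.3),

$$B_l(\zeta_i)+\eta\le3^{l-k'}U\qquad(k'\le l\le k_r).$$

Suppose $\chi_r=1$. Then some $q\le k_r$ has $a_q>K_{k'}+\eta+2>a_i+1$, and (A.3) forces $q\ge k'+2$. By (A.4), $B_q(\zeta_i)\le\max\{B_{q-1}(\zeta_i),a_i+1\}$. Since $a_i+1+\eta\le K_{k'}+2\eta+2\le2U$, we get $B_q(\zeta_i)+\eta\le3^{q-1-k'}U$, which saves one factor of three. In either case, therefore,

$$b_i\le B_{k_r}(\zeta_i)\le3^{k_r-k'-\chi_r}U. \tag{A.7}$$

If $\chi_{r+1}=0$, then $U\le K_{k''}+2\eta+3$. In any case (A.3) and (A.6) give $U\le2K_{k''}+4\eta+3$. Thus

$$U\le3^{\chi_{r+1}}(K_{k''}+3\eta). \tag{A.8}$$

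Let $N_r=k_r-k_{r+1}-\chi_r+\chi_{r+1}$. This is at least one, because $\chi_r=1$ implies $k_r\ge k'+2$. By (A.7) and (A.8), $K_{k_r}\le2p3^{N_r}(K_{k''}+3\eta)$. Applying (A.6) twice gives $K_{k_r}\le4(K_{k''}+3\eta)$. So by (A.5),

$$K_{k_r}\le\rho^{2N_r}(K_{k_{r+2}}+3\eta).$$

With $L=3\eta\rho^2/(\rho^2-1)$ and $M_r=K_{k_r}+L$, this implies $M_r\le\rho^{2N_r}M_{r+2}$. Multiply these inequalities over all $r$ with $k_r\ge1$. Since $\sum N_r=T-\chi_0$, and $M_r=L$ when $k_r=0$, we obtain $M_0M_1\le\rho^{2T}L^2$.

Finally, (A.6) gives $M_0\le2M_1$, so $K_T\le\sqrt2L\rho^T$. By (A.3), $a_T=O(T\rho^T)$. As $\|x_{T-1}-x^*\|\ge e^{-a_T}$, the second assertion follows. □
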